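# Tile-CUSUM: A constant-cost online method for detecting count bursts of unknown shape

Claude

*Autonomous unpublished manuscript*

## Abstract

Satellites look for gamma-ray bursts by testing time windows for excess photon counts, and Poisson-FOCuS makes it cheap to test every window. A window, however, treats the burst as flat. We determine what can be achieved when the light curve is unknown. Let $\gamma$ be the logarithm of the ratio of the time between false alarms to the burst duration. A burst of known shape needs Kullback–Leibler information of about $\gamma$ to be detected. We define the complexity $N$ of an arbitrary light curve, and prove that the minimax detection limit for unknown shapes is $\gamma+\Theta(N)$. For single-peaked bursts with dynamic range $e^L$, $1\le L\le\gamma$, the limit is $\gamma+\Theta(\gamma^{1/3}L^{2/3})$, whereas an exhaustive window search can miss bursts with information of order $\gamma L$. One recursion attains these limits for all durations and shapes at once. It updates at most $10/3$ registers per time bin and data stream on average, whatever the false alarm rate.

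## 1 Introduction

A small satellite watching for gamma-ray bursts (GRBs) must decide in real time, with little computing power, whether its photon counts have risen above background. The traditional trigger tests a grid of window lengths. Ward et al. (2022) adapted the functional pruning of Romano et al. (2023) to test every window, at an expected cost per bin that is logarithmic in the length of the stream. Their algorithm is called Poisson-FOCuS. Ward et al. (2024) reduced its cost to one that is empirically constant, and Dilillo et al. (2024) validated it on Fermi data.

These methods model a burst as a constant increase in rate. Real bursts rise, decay and often have several pulses, and they look different in different energy bands. If the light curve were known we would use its likelihood ratio, the *matched filter*. This raises three questions:

- How much does a window search lose against the matched filter?
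- How much of that loss can be recovered without knowing the shape?
- Can it be recovered within the computing budget of a window method?

We show that the first loss can be an unbounded factor. We then give a trigger, Tile-CUSUM, whose power against any burst is essentially at least that of the burst's own matched filter with a raised threshold. The increase is additive, and is governed by the number of statistically resolvable features in the light curve. We prove that no trigger, at any computational cost, can improve on the order of this increase. Tile-CUSUM has constant amortised cost on every data stream.

Existing optimality theory for time-varying changes generally assumes that the profile is known up to finitely many parameters. Liang et al. (2023) prove first-order optimality of a window-limited likelihood ratio test for parametric profiles. Zou et al. (2019) treat a known finite sequence of phases with unknown durations. Their recursion passes evidence from one CUSUM statistic (Page 1954) to the next, and is the closest relative of ours. The grid method of Moen (2025) has logarithmic cost and concerns a change to a fixed distribution. Bayesian Blocks (Scargle et al. 2013) allows general shapes, at quadratic total cost.

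Several of our tools come from offline statistics. Penalising likelihood by code length follows Barron and Cover (1991), and Kolaczyk and Nowak (2004) do this for Poisson data on dyadic partitions. The adaptive splitting of intervals is due to Birman and Solomyak (1967), and encoding such trees without logarithmic loss to Cohen et al. (2001). Scale-dependent thresholds follow Dümbgen and Spokoiny (2001), and we combine streams by soft thresholding as in Liu et al. (2019). Cube-root rates for monotone signals are familiar from online regression (Kotłowski et al. 2016). What is new here is the detection limit for unknown light curves, and a single constant-cost online recursion that attains it.

Section 2 sets up the problem and shows the limits of window methods. Section 3 defines the complexity of a light curve and represents light curves as paths. Section 4 gives the algorithm and the main theorems, and Section 5 is a discussion. Proofs are in the Appendix.

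## 2 Modelling framework

We observe $d\ge1$ independent Poisson processes $X_1,\dots,X_d$, one for each detector or energy band, with a known common background rate. Let $M>1$ be the largest intensity multiplier we wish to model. We choose the unit of time, one *bin*, so that the expected background count per bin is $\lambda=(M-1)^{-2}$. Throughout, $c$ and $C$ denote positive constants that depend only on $M$ and may change from line to line.

A *burst of timescale* $h\ge1$ is a non-zero vector $f=(f_1,\dots,f_d)$ of measurable functions $f_j:\mathbb R\to[0,1]$ that vanish outside $(0,h)$. If its onset is $s\ge0$, then stream $j$ has rate $\lambda\mu_j(t)$ at time $s+t$, where
$$\mu_j(t)=1+f_j(t)/\sqrt\lambda\in[1,M].$$
Thus $f_j$ is the excess count in background standard deviations per bin. We write $P_{f,s}$ for this law and $P_0$ for pure background. We put $\|f\|^2=\sum_j\int f_j^2$.

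A *trigger of level* $A\ge4$ is a possibly randomised stopping time $\tau$ with
$$P_0(\tau\le T)\le T/A\qquad\text{for all }T\ge0.$$
This implies $E_0\tau\ge A/2$, which is all that our minimax lower bounds use. We assume $h\le A$ and put
$$\gamma=\log(A/h).$$

The *power* at onset $s$ is $P_{f,s}(\tau\le s+2h\mid\tau>s)$. A trigger *detects* $f$ if its power is at least $1/2$ at every onset with $P_0(\tau>s)>0$.

### 2.1 Matched filters and detectability

The log-likelihood ratio of $f$ at its true onset is
$$\Lambda_f=\sum_j\left\{\int\log\mu_j(t-s)\,X_j(dt)-\lambda\int(\mu_j-1)\right\}.$$
Its law under the burst does not depend on $s$. Its mean is the *information*
$$I(f)=\lambda\sum_j\int\phi(\mu_j),\qquad\phi(u)=u\log u-u+1.$$
Since $1/M\le\phi''\le1$ on $[1,M]$,
$$\|f\|^2/(2M)\le I(f)\le\|f\|^2/2.\tag{1}$$

Even a trigger that is told $f$ cannot do much better than compare $\Lambda_f$ with $\gamma$. The following is the classical change-of-measure bound (see Lai 1998).

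**Proposition 1.** *For any trigger of level $A$ and any burst $f$, there is an onset at which the power is at most $P_{f,s}(\Lambda_f>\gamma-x)+4e^{-x}$ for every $x$.*

For a class $\mathcal F$ of bursts of timescale $h$, the *detection limit* is
$$I^*(\mathcal F)=\inf\{u\ge 0:\text{some trigger of level $A$ detects every }f\in\mathcal F\text{ with }I(f)\ge u\}.$$
We regard $I^*(\mathcal F)-\gamma$ as the price of not knowing the shape.

### 2.2 Window-based methods

Take $d=1$. A *window trigger* stops at the first integer time at which, for some $n$, the count in the last $n$ bins reaches a threshold $x_n\le\infty$. Window grids, Page-CUSUM and Poisson-FOCuS all have this form. The information available to the best single window is
$$I_{\rm win}(f)=\sup_J\lambda|J|\,\phi(\bar\mu_J),$$
where $\bar\mu_J$ is the mean of $\mu$ over the interval $J$.

**Proposition 2.** *Fix $\varepsilon\in(0,1)$, and let $A\to\infty$ with $\log h$ and $\log H$ both $o(\log A)$. Take a window trigger of level $A$ and an onset $s\le A/2$, such that no window tested during $(s,s+2h]$ is longer than $H$. If $I_{\rm win}(f)\le(1-\varepsilon)\log A$, the power tends to zero.*

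This covers window-limited triggers at all onsets up to $A/2$. Taking $H=s+2h$, it also covers unlimited ones at onsets $s=A^{o(1)}$.

For a faint exponential decay, $I_{\rm win}/I$ is close to $\max_x2(1-e^{-x})^2/x\approx0.81$. Slower decays are worse. Consider
$$f(t)=(1+t/h_0)^{-1/2}\ \text{ on }(0,h),\qquad h_0=\tfrac14\log A,\qquad h=h_0(e^{2L}-1).\tag{2}$$
Here $\int_Jf\le2\sqrt{h_0|J|}$, so $I_{\rm win}\le\sup_J(\int_Jf)^2/(2|J|)\le\frac12\log A$. Yet $\|f\|^2=2Lh_0$, so $I(f)\ge L\log A/(4M)$. If $L\to\infty$ with $L=o(\log A)$, every window trigger therefore misses a burst whose information is an unbounded multiple of $\gamma$.

## 3 Tiling light curves

### 3.1 Complexity of a light curve

Over $4^k$ bins, the height of a light curve can be measured to within about $2^{-k}$. This suggests viewing its graph through *tiles* of width $4^k$ and height $2^{-k}$.

Let $g$ be one component of a burst of timescale $h$. Let $r_k(g)$ be the largest number of closed intervals $J$ of length $4^k$, with disjoint interiors, on each of which
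$$\operatorname{osc}_Jg:=\sup_Jg-\inf_Jg>2^{-k}.$$
Let $S=\{j:f_j\ne0\}$ be the set of affected streams. The *complexity* of the burst is
$$N(f)=\sum_{j\in S}\{R(f_j)+1+\log d\},\qquad R(g)=\sum_{k\ge1:\ 4^k\le h}r_k(g).$$
It is finite for every burst, and for many natural shapes it is much smaller than the information.

**Proposition 3.**

*(a) Suppose $g$ is positive exactly on $(0,h')$, where $h/2\le h'\le h$, and that $\log g$ has total variation $V$ there. Then, with $E=\int g^2$,*
$$R(g)\le C\{E^{1/3}V^{2/3}+V+\log(2+E)\}.$$

*(b) Fix any almost everywhere continuous $g_0:\mathbb R\to[0,1]$ vanishing outside $(0,1)$. If $g(t)=a\,g_0(t/h)$ with $a\le 1$, then $R(g)=o(a^2h)$ as $a^2h\to\infty$.*

### 3.2 Paths of tiles

Put $K=\lfloor\log_4A\rfloor$ and $Z=1+\lceil\sqrt{\log A}\,\rceil$. A *node* is a triple of integers $(t,k,z)$ with

- scale $0\le k\le K$,
- time $t\ge0$ a multiple of $4^k$, and
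- level $0\le z\le\min(2^k,Z)$.

It represents height $z2^{-k}$ at time $t$. Three kinds of move are allowed between nodes:

- **advance:** $(t,k,z)\to(t+4^k,k,z')$ with $|z'-z|\le1$;
- **lengthen:** $(t,k,z)\to(t,k+1,z')$ with $z'\in\{2z,2z+1\}$;
- **shorten:** $(t,k,z)\to(t,k-1,\lfloor z/2\rfloor)$.

Lengthening gains one binary digit of height and gives up time resolution. Shortening does the reverse.

A *path* is a finite, possibly empty, sequence of moves starting from a node with $z=0$. Its *template* equals $z2^{-k}$ on $(t,t+4^k]$ for each advance from $(t,k,z)$, and is zero elsewhere. In stream $j$ such an advance earns the log-likelihood ratio
$$\ell_j(t,k,z)=X_j(t,t+4^k]\,\log\!\left(1+\frac{z2^{-k}}{\sqrt\lambda}\right)-\sqrt\lambda\,z2^k.$$
The *score* of a path is the sum of its earnings, less $2$ for every move. A path is *simple* if it begins with an advance and never both lengthens and shortens at the same time $t$.

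At most six moves lead into any node, so there are few short paths. Nevertheless, short paths can follow every light curve of low complexity.

**Proposition 4.** *Let $g(t)=f_j(t-s)$ and $k_0=\lfloor\log_4h\rfloor$. For an integer $0\le q\le k_0$, let $T$ be the first multiple of $4^{k_0-q}$ with $T\ge s+h$, and put*
$$n_j=R(f_j)+q+\frac{4\int f_j^2}{3\log A}.$$
*There is a simple path ending at $(T,k_0-q,0)$ with at most $5+5n_j+q$ moves. Its template $\hat g$ vanishes outside $(s,T]$ and satisfies $\int(g-\hat g)^2\le20+12n_j$.*

## 4 Algorithm and theoretical evaluation

Tile-CUSUM searches the paths by dynamic programming. It keeps one register $W_j(k,z)$ for each stream, scale and level. As in Page's method, a register accumulates the log-likelihood ratio for one intensity. It may also take over the evidence held by a neighbour. Registers outside the allowed range count as $-\infty$.

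**Algorithm 1 (Tile-CUSUM).** Set $W_j(k,0)=0$ and all other registers to $-\infty$. Set
$$b_k=\log(A/4^k)+2\log(K-k+1)+2.$$
At each time $t=1,2,\dots$, let $v$ be the largest $k\le K$ such that $4^k$ divides $t$. Carry out steps 1–3 for each stream $j$, and then step 4.

1. For $k=0,\dots,v$, simultaneously for all $z$, set
$$W_j(k,z)\leftarrow\max_{|y-z|\le1}\{W_j(k,y)+\ell_j(t-4^k,k,y)\}-2.$$
Then set $W_j(k,0)\leftarrow[W_j(k,0)]^+$.
2. For $k=1,\dots,v$ in turn, and all $z$, set
$$W_j(k,z)\leftarrow\max\{W_j(k,z),\ W_j(k-1,\lfloor z/2\rfloor)-2\}.$$
3. For $k=v-1,\dots,0$ in turn, and all $z$, set
$$W_j(k,z)\leftarrow\max\{W_j(k,z),\ W_j(k+1,2z)-2,\ W_j(k+1,2z+1)-2\}.$$
4. Raise an alarm if $\sum_j[W_j(k,0)-\log(6d)]^+\ge b_k$ for some $k\le v$.

### 4.1 False alarms and computational cost

**Theorem 5.** *Tile-CUSUM is a trigger of level $A$. On any data, it updates at most $\frac{10}3dT$ registers during the first $T$ bins, each with $O(1)$ arithmetic operations. It stores $O(d(\log A)^{3/2})$ numbers.*

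The cost is bounded because scale $k$ needs only about $2^k$ levels and is visited once every $4^k$ bins.

### 4.2 Statistical comparison with the matched filter

**Theorem 6.** *Take any burst $f$ of timescale $h$, any onset $s$, and any integer $0\le q\le\log_4h$. Put*
$$\Pi=36\left\{N(f)+q|S|+\log(\gamma+2)+\frac{\|f\|^2}{\log A}\right\}.$$
*For every $x>0$, Tile-CUSUM satisfies*
$$P_{f,s}\big(\tau\le s+(1+4^{-q})h\ \big|\ \tau>s\big)\ \ge\ P_{f,s}(\Lambda_f\ge\gamma+\Pi+x)-e^{-x}.$$
*Moreover, the left side is at least $1/2$ whenever $I(f)\ge\gamma+\Pi+3\log M$.*

This should be read against Proposition 1. The algorithm does not depend on $h$, $f$ or $q$. The parameter $q$ shows that an alarm very soon after the end of the burst costs little extra information.

In particular, fix $d$ and any shapes as in Proposition 3(b), and let $\gamma\to\infty$ with $I(f)\ge(1+\varepsilon)\gamma$. Then $\Pi=o(I(f))$ for fixed $q$, and $\Lambda_f$ has variance $O(I(f))$, so the power tends to one. If instead $I(f)\le(1-\varepsilon)\gamma$, Proposition 1 shows that no trigger detects $f$. So Tile-CUSUM attains the known-shape limit, with the exact leading constant, for every such shape.

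### 4.3 The price of an unknown shape

We consider two classes of bursts of timescale $h$.

- $\mathcal C(h,N_0)$ contains all bursts with $N(f)\le N_0$.
- For $d=1$, $\mathcal U(h,L)$ contains the single-peaked (unimodal) bursts that are positive exactly on some $(0,h')$ with $h'\ge h/2$, and have $\sup f/\inf f\le e^L$ on that interval.

**Theorem 7.** *There are constants $c,C>0$ such that the following hold whenever $\gamma\ge C$.*

*(a) Let $N_0\ge C\log(d\gamma)$ and $h\ge C\gamma$. If $N_0>\gamma$, assume also that $h\ge N_0^4$. Then*
$$\gamma+cN_0\ \le\ I^*(\mathcal C(h,N_0))\ \le\ \gamma+CN_0.$$

*(b) Let $1\le L\le\gamma$ and $h\ge C\gamma e^{2L}$. Then*
$$\gamma+c\gamma^{1/3}L^{2/3}\ \le\ I^*(\mathcal U(h,L))\ \le\ \gamma+C\gamma^{1/3}L^{2/3}.$$

*Tile-CUSUM attains all the upper bounds simultaneously, and they do not require the conditions on $h$ in (a) and (b).*

In the range covered by (a), ignorance of the shape is free to first order if and only if $N_0=o(\gamma)$. By (b), Tile-CUSUM detects all of $\mathcal U(h,L)$ from information $(1+o(1))\gamma$ when $L=o(\gamma)$. On the same class, example (2) shows that window triggers need at least order $\gamma L$.

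### 4.4 Varying background and brighter bursts

For a single stream, a known varying background reduces to our model by measuring time in expected background counts.

Adding photons never lowers a register. So the false alarm guarantee still holds if the true background is below the assumed one. For the same reason, a burst that exceeds the multiplier $M$ inherits the guarantees of its truncation $\min(f,1)$.

## 5 Discussion

Testing every window settles the question of timescale, but can leave most of a burst's information unused. When the light curve has complexity $o(\gamma)$, essentially all of that information can be recovered online at constant cost per bin. The remaining loss is of the smallest possible order.

The results have three main limitations. First, the leading term $\gamma$ is exact, but the second term is determined only up to a constant factor. Second, our constants were chosen for short proofs and we report no simulations, so we do not claim that Algorithm 1 beats Poisson-FOCuS at a 5-sigma threshold. Summing over paths and tuning the move penalties are natural steps towards a flight version. In the meantime the two triggers can be run together, each at level $2A$. Third, we assume a known background, and estimating it remains a major practical difficulty (Dilillo et al. 2024).

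## Appendix A. Facts about Poisson likelihood ratios

Let $\nu$ and $\nu'$ be intensities with values in $[\lambda,M\lambda]$ on a finite union of bounded intervals. The exponential formula for Poisson processes gives
$$E_\nu\frac{dP_\nu}{dP_{\nu'}}=\exp\int\frac{(\nu-\nu')^2}{\nu'},\qquad E_\nu\sqrt{\frac{dP_{\nu'}}{dP_\nu}}=\exp\left\{-\frac12\int(\sqrt\nu-\sqrt{\nu'})^2\right\}.\tag{3}$$

Let $\xi=\int w\,dX$, with variance $\sigma^2=\int w^2\nu>0$. The Berry–Esseen inequality for Poisson sums (Korolev and Shevtsova 2012) bounds the Kolmogorov distance between $(\xi-E\xi)/\sigma$ and a standard normal by $\sigma^{-3}\int|w|^3\nu$. If $0\le w\le\log M$, this gives
$$\sup_y\left|P(\xi-E\xi\le y)-\Phi(y/\sigma)\right|\le\frac{\log M}\sigma.\tag{4}$$

We also use $\Phi(u)\ge\frac12+\frac13\min(u,1)$ for $u\ge0$. It follows that
$$P(\xi\ge E\xi-3\log M)\ge1/2,\tag{5}$$
by (4) when $\sigma\ge3\log M$ and by Cantelli's inequality otherwise.

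Finally, $(u-1)/u\le\log u\le(u-1)/\sqrt u$ for $u\ge1$. Hence, under the burst,
$$\|f\|^2/M\le\operatorname{Var}\Lambda_f\le\|f\|^2.\tag{6}$$

## Appendix B. Limits of matched filters and windows

**Proof of Proposition 1.** We claim that some onset $s$ with $P_0(\tau>s)>0$ satisfies
$$P_0(\tau\le s+2h\mid\tau>s)\le\alpha:=4e^{-\gamma}.\tag{7}$$
This is trivial if $\alpha\ge1$. If $\alpha<1$ and the claim fails, then $P_0(\tau>2hi)<(1-\alpha)^i$ for all $i\ge1$. This gives $E_0\tau<2h/\alpha=A/2$, a contradiction.

Fix this $s$, which does not depend on $f$. Let $Q_0$ and $Q_f$ be $P_0$ and $P_{f,s}$ conditioned on $\{\tau>s\}$, and put $G=\{\tau\le s+2h\}$. Data after $s$ are independent of $\{\tau>s\}$. So $dQ_f/dQ_0=e^{\Lambda_f}$, and the conditioning does not alter the law of $\Lambda_f$. Therefore
$$Q_f(G)\le Q_f(\Lambda_f>\gamma-x)+e^{\gamma-x}Q_0(G),$$
and (7) finishes the proof. ∎

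**Proof of Proposition 2.** Let $p_n$ be the null probability that a given window of length $n$ reaches $x_n$. Disjoint windows are independent, so $A/2\le E_0\tau\le n/p_n$. Thus $p_n\le2H/A$ for $n\le H$.

Choose $\theta>0$ with $(1+\theta)M^\theta(1-\varepsilon)\le1-\varepsilon/2$. For $u\in[1,M]$,
$$u^{1+\theta}-1-(1+\theta)(u-1)\le\theta(1+\theta)M^\theta\phi(u).$$
Indeed, both sides and their derivatives vanish at $u=1$, and their second derivatives are ordered.

Let $\rho$ be the likelihood ratio of the total count in a window $J$ of length $n$. Then $\log E_0\rho^{1+\theta}$ is $\lambda n$ times the left side above, evaluated at $u=\bar\mu_J$. By Hölder's inequality, the probability under the burst that $J$ reaches its threshold is at most
$$\left\{p_ne^{(1+\theta)M^\theta I_{\rm win}}\right\}^{\theta/(1+\theta)}\le\left(2HA^{-\varepsilon/2}\right)^{\theta/(1+\theta)}.$$
At most $(2h+1)H=A^{o(1)}$ windows are tested during $(s,s+2h]$, and $P_0(\tau>s)\ge1/2$. A union bound gives the result. ∎

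## Appendix C. Bounds on complexity

**Proof of Proposition 3(a).** For each $k$, fix a family of intervals attaining $r_k(g)$. For a band of heights $B$, let $V(B)$ be the variation of $\log g$ on $(0,h')$ after $g$ is clipped to $B$. Over bands with disjoint interiors, these sum to at most $V$. We count the intervals in three groups.

*Intervals not contained in $(0,h')$.* Each contains $0$ or $h'$, so there are at most four per scale. They occur only if $1/\sup g<2^k\le\sqrt h$. Taking the infimum over $(0,h')$,
$$\sqrt h\,\sup g\le e^V\sqrt{2h'}\,\inf g\le e^V\sqrt{2E}.$$
So this group has at most $C\{V+\log(2+E)\}$ members.

*Intervals $J\subset(0,h')$ of scale $k$ with $\inf_Jg<2^{-k-1}$.* Since $\sup_Jg>2^{-k}$, each contributes at least $\log2$ to $V([2^{-k-1},2^{-k}])$. Over all scales there are at most $V/\log2$ of them.

*The remaining intervals.* Each has $\inf_Jg\in[2^{-i},2^{1-i})$ for some integer $0\le i\le k+1$. Put
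$$e_i=4^{-i}\,\big|\{g\ge2^{-i}\}\big|,\qquad v_i=V([2^{-i},2^{2-i}]),$$
so that $\sum_ie_i\le4E/3$ and $\sum_iv_i\le2V$.

For given $i$ and $k$, comparing lengths shows that there are at most $e_i4^{i-k}$ such intervals. On each, the clipped function oscillates by at least $\min(2^{-k},2^{1-i})=2^{-k}$, so its logarithm oscillates by at least $2^{i-k-2}$. Hence there are also at most $4v_i2^{k-i}$ of them.

Summing two geometric series, one on each side of the point where these bounds cross, gives
$$\sum_k\min\left(e_i4^{i-k},\,4v_i2^{k-i}\right)\le Ce_i^{1/3}v_i^{2/3}.$$
By Hölder's inequality, the sum over $i$ is at most $CE^{1/3}V^{2/3}$. ∎

**Proof of Proposition 3(b).** Put $F=a^2h$ and $x_k=a^24^k$. After rescaling time by $h$, $r_k(g)$ counts intervals of length $x_k/F\le1$ on which $g_0$ oscillates by more than $x_k^{-1/2}$. There are none unless $x_k>1$, and all lie in $[-1,2]$.

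Fix $x>1$. The scales with $x_k>x$ contribute at most $\sum3F/x_k\le4F/x$. For $1<x_k\le x$, the intervals lie in
$$B=\{u:\operatorname{osc}_{[u-x/F,\,u+x/F]}g_0>x^{-1/2}\},$$
so these scales contribute at most $\frac43F|B|$. Almost everywhere continuity gives $|B|\to0$ as $F\to\infty$. Hence $\limsup R(g)/F\le4/x$, and $x$ is arbitrary. ∎

## Appendix D. Construction of the path

**Proof of Proposition 4.** A *cell* of scale $k$ is an interval $[i4^k,(i+1)4^k]$ with $i\ge 0$ an integer.

*The partition.* Since $h<4^{k_0+1}$, at most five cells of scale $k_0$ cover $[s,s+h]$. Starting from these, repeatedly split a cell $J$ of scale $k\ge1$ into its four subcells if any of the following holds:

1. $\operatorname{osc}_Jg>2^{-k}$;
2. $\sup_Jg>Z2^{-k}$;
3. $T$ lies in the interior of $J$.

At most $R(f_j)$ cells satisfy the first condition, and at most $q$ satisfy the third. On a cell satisfying the second but not the first, $g>(Z-1)2^{-k}$ throughout. The number of those cells is at most
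$$\int\sum_k4^{-k}\,\mathbf 1\{g(t)>(Z-1)2^{-k}\}\,dt\le\frac{4\int g^2}{3(Z-1)^2}\le\frac{4\int g^2}{3\log A}.$$
So there are at most $n_j$ splits, and at most $5+3n_j$ final cells. The time $T$ is an endpoint of a final cell. We discard the cells to its right.

*The path.* Write $z_k(t)=\lfloor2^kg(t)\rfloor$. Across each remaining cell $[t,t+4^k]$ we advance from $(t,k,z_k(t))$ to $(t+4^k,k,z_k(t+4^k))$. If $k\ge1$, the cell was not split, so the two levels are at most $\min(2^k,Z)$ and differ by at most one. If $k=0$, both levels lie in $\{0,1\}$. In either case the move is allowed.

Where cells of scales $k$ and $k'$ meet at time $t$, we pass through the nodes $(t,i,z_i(t))$ as $i$ runs monotonically from $k$ to $k'$. These are nodes, because $4^{\max(k,k')}$ divides $t$ and $z_i(t)$ is non-decreasing in $i$. The moves are allowed, because $z_{i-1}(t)=\lfloor z_i(t)/2\rfloor$.

At time $T$ we have $g(T)=0$, and we pass in the same way to $(T,k_0-q,0)$. The first cell starts at a time $t\le s$, where $g(t)=0$. We have therefore built a simple path.

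*The number of moves.* Before discarding any cells, list their scales in order, adding $k_0$ at both ends. Initially this sequence has total variation zero, and each split adds at most $2$. Discarding cells does not increase the variation, and replacing the last entry by $k_0-q$ adds at most $q$. So there are at most $2n_j+q$ changes of scale, in addition to at most $5+3n_j$ advances.

*The error.* On a remaining cell of scale $k$ we have $|g-\hat g|\le2\cdot2^{-k}$, so each contributes at most $4$ to $\int(g-\hat g)^2$. Both functions vanish outside these cells. Finally, $\hat g=0$ on every cell that starts at or before $s$. ∎

## Appendix E. Guarantees for the algorithm

We let the recursion continue after an alarm. After time $t$ is processed, each register $W_j(k,z)$ with $k\le v$ has two properties.

- **(P1)** It is either $-\infty$ or the score of some path ending at $(t,k,z)$.
- **(P2)** It is at least the score of every simple path ending at $(t,k,z)$.

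Both follow by induction. For (P1), each assignment keeps a path, extends a path by one move, or starts an empty path. For (P2), level-zero registers are non-negative when a path starts, and step 1 accounts for each advance. Step 2 then accounts for any run of lengthenings, and step 3 for any run of shortenings. Neither step lowers a register, and scale $k$ is untouched between multiples of $4^k$.

**Proof of Theorem 5.** A node can be entered by at most three advances, one lengthening and two shortenings. So at most $6^n$ paths with $n$ moves end at it. The exponential of a fixed path's earnings is a likelihood ratio, with null mean one. By (P1),
$$E_0e^{W_j(k,0)}\le\sum_{n\ge0}(6e^{-2})^n<6.$$
Hence $E_0\exp[W_j(k,0)-\log(6d)]^+\le1+1/d$.

By independence of the streams and Markov's inequality, one test at scale $k$ raises an alarm with probability at most $e^{1-b_k}$. There are at most $T/4^k$ such tests by time $T$. Therefore
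$$P_0(\tau\le T)\le\sum_{k=0}^K\frac T{4^k}\,e^{1-b_k}\le\frac TA\cdot\frac{\pi^2}{6e}\le\frac TA.$$

The number of registers updated per stream by time $T$ is at most
$$T\sum_{k\ge0}\frac{2^k+1}{4^k}=\frac{10}3T.$$
Block counts are maintained by adding each completed block to an accumulator at the next scale, which costs $O(1)$ per visit to a scale. There are at most $d(K+1)(Z+1)$ registers. The coefficients in $\ell_j$ form a precomputed table of at most the same order of size. ∎

**Proof of Theorem 6.** For each $j\in S$ take the path from Proposition 4, with $g_j(t)=f_j(t-s)$ and template $\hat g_j$. All these paths end at $(T,k_1,0)$, where $k_1=k_0-q$ and $T\le s+(1+4^{-q})h$.

Let $\xi$ be the sum of their earnings. It depends only on data after $s$, so it is independent of $\{\tau>s\}$. Put
$$D=\sum_{j\in S}\int(g_j-\hat g_j)^2\le\sum_{j\in S}(20+12n_j).$$
By (P2), we have $\tau\le T$ whenever
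$$\xi\ge B:=b_{k_1}+|S|\log(6d)+2\sum_{j\in S}(5+5n_j+q).$$

Since $4^{k_1}>h4^{-q-1}$, we have $K-k_1+1\le\gamma+q+2$, and so
$$b_{k_1}\le\gamma+2\log(\gamma+2)+2.4q+3.4.$$
Substituting the definition of $n_j$ gives
$$B+D\le\gamma+2\log(\gamma+2)+22\sum_{j\in S}R(f_j)+|S|(36+27q+\log d)+\frac{30\|f\|^2}{\log A}\le\gamma+\Pi.$$

Now $\Lambda_f-\xi$ is the log-likelihood ratio of the true intensities against the templates. The template intensities are at least $\lambda$, so the first identity in (3) gives
$$E_{f,s}\,e^{\Lambda_f-\xi}\le e^D.$$
By Markov's inequality, $\xi\ge\Lambda_f-D-x$ except on an event of probability at most $e^{-x}$. This proves the first claim.

By Jensen's inequality, $E_{f,s}\xi\ge I(f)-D$. Up to an additive constant, $\xi$ is a Poisson integral with integrand in $[0,\log M]$. The second claim follows from (5). ∎

## Appendix F. Proof of Theorem 7

### F.1 Upper bounds

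Use Theorem 6 with $q=0$, and write $I(f)=\gamma+u$ with $u\ge0$. Since $\log A\ge\gamma$, (1) shows that $36\|f\|^2/\log A\le72M+u/2$ once $\gamma\ge144M$. So Tile-CUSUM detects $f$ if
$$u\ge C\{N(f)+\log\gamma\}.\tag{8}$$
This proves the upper bound in (a).

For $f\in\mathcal U(h,L)$, Proposition 3(a) applies with $V\le2L$ and $E\le2M(\gamma+u)$. Using $1\le L\le\gamma$, the right side of (8) is at most
$$C\{\gamma^{1/3}L^{2/3}+u^{1/3}L^{2/3}+\log(1+u)\}\le u/2+C\gamma^{1/3}L^{2/3}.$$
The last step is Young's inequality together with $L\le\gamma^{1/3}L^{2/3}$. This proves the upper bound in (b).

### F.2 Sharing the false alarm budget

For the lower bounds, fix any trigger of level $A$, and take $s$, $Q_0$, $Q_f$ and $G$ from Appendix B. All the bursts below affect only the first stream.

**Lemma 8.** *Let $\gamma\ge C$ and $2\log\gamma\le\log m\le\gamma$. Suppose that $m$ bursts of timescale $h$ each have information $I_0=\gamma+\frac14\log m$. Suppose also that the multipliers $\mu,\mu'$ of any two of them satisfy*
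$$\lambda\int(\sqrt\mu-\sqrt{\mu'})^2\ge3\log m.$$
*Then the trigger fails to detect at least one of them.*

*Proof.* Let $D_f$ be the event that $\Lambda_f$ is strictly the largest of the $m$ log-likelihood ratios. By Markov's inequality and the second identity in (3),
$$Q_f(D_f^c)\le m\cdot m^{-3/2}=m^{-1/2}.$$
The events $D_f$ are disjoint, so by (7) some $f$ has $Q_0(G\cap D_f)\le4e^{-\gamma}/m$. For this $f$, change measure on $G\cap D_f\cap\{\Lambda_f\le\gamma+\frac12\log m\}$ to obtain
$$Q_f(G)\le Q_f\big(\Lambda_f>I_0+\tfrac14\log m\big)+5m^{-1/2}.$$

By (1) and (6), the variance $\sigma^2$ of $\Lambda_f$ lies in $[2\gamma/M,\,4M\gamma]$. So (4) gives
$$Q_f(G)\le\frac12-\frac13\min\left(1,\frac{\log\gamma}{2\sigma}\right)+\frac{\log M}\sigma+\frac5\gamma.$$
The subtracted term has order $\gamma^{-1/2}\log\gamma$, while the last two terms are $O(\gamma^{-1/2})$. So $Q_f(G)<1/2$ for large $\gamma$. ∎

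### F.3 A family of step functions

Let $n$ be an integer with
$$24\log\gamma\le n\le\gamma/(1100M),\tag{9}$$
and put $\eta=(1100Mn/\gamma)^{1/2}\le1$.

For $n\ge8$, the Varshamov–Gilbert bound (Tsybakov 2009, Lemma 2.9) gives $m\ge2^{n/8}$ words $\omega\in\{0,1\}^n$ at pairwise Hamming distance at least $n/8$. Then $2\log\gamma\le\log m\le n\log2\le\gamma$.

Put $I_0=\gamma+\frac14\log m$. Choose $a$ so that a flat burst of height $a$ on $(0,h)$ has information $I_0$. By (1) this is possible when $h\ge4M\gamma$, and $a^2\le4M\gamma/h$. Define base heights
$$a_i=a\ \text{ for part (a)},\qquad a_i=ae^{(n-i)\eta}\ \text{ for part (b)}.$$

Let $J_1,\dots,J_n$ be consecutive intervals starting at $0$, with $a_i^2|J_i|=\gamma/(16n)$. Set $f_\omega=a_ie^{\eta\omega_i}$ on $J_i$. After $J_n$, let $f_\omega=a$ until its total information is $I_0$, and zero from then on. We check below that $f_\omega\le1$ in each part.

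*Duration.* The intervals $J_i$ carry information at most $e^2\gamma/32\le I_0/4$, so the final flat piece has length at least $3h/4$. Also $f_\omega\ge a$ on its support, so the support has length at most $h$. Thus $f_\omega$ is positive exactly on some $(0,h')$ with $3h/4\le h'\le h$.

*Separation.* Pointwise, $\lambda(\sqrt\mu-\sqrt{\mu'})^2\ge(f-f')^2/(4M)$. So for two different words,
$$\lambda\int(\sqrt\mu-\sqrt{\mu'})^2\ge\frac1{4M}\cdot\frac n8\cdot\frac{\eta^2\gamma}{16n}=\frac{1100}{512}\,n\ge3\log m.$$

By Lemma 8, any class $\mathcal F$ containing all the $f_\omega$ satisfies
$$I^*(\mathcal F)\ge\gamma+\frac{\log2}{32}\,n.\tag{10}$$

### F.4 Lower bound in part (b)

Take $n=\lfloor(\gamma L^2)^{1/3}/(1100M)\rfloor$. For $1\le L\le\gamma$ and large $\gamma$, this satisfies (9), and $n\eta\le L$.

Each $f_\omega$ is non-increasing on its support, with values in $[a,ae^L]$. The condition $h\ge4M\gamma e^{2L}$ ensures $ae^L\le1$. So $f_\omega\in\mathcal U(h,L)$, and (10) is the required bound.

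### F.5 Lower bound in part (a)

Here $f_\omega\le ea\le1$ when $h\ge30M\gamma$. Also $\log f_\omega$ has variation at most $n\eta$, and $\|f_\omega\|^2\le4M\gamma$. Proposition 3(a) and (9) give $R(f_\omega)\le Cn$.

Take $n=\lfloor c\min(N_0,\gamma)\rfloor$, with $c$ small enough that $R(f_\omega)\le N_0/2$ and the right inequality in (9) holds. Taking the constant $C$ of the theorem large enough gives the left inequality in (9), and also $1+\log d\le N_0/2$. So $f_\omega\in\mathcal C(h,N_0)$, and (10) gives
$$I^*(\mathcal C(h,N_0))\ge\gamma+c\min(N_0,\gamma).\tag{11}$$
This settles the case $N_0\le\gamma$.

For $N_0>\gamma$ we use trains of spikes. Let $n$ now be an integer with $2\le n\le N_0$. Divide $(0,h)$ into $n$ equal sections, and divide each section into $n^2$ equal slots. Choose one slot uniformly from each section, independently. Let $f$ equal $a=(n^3\log n/h)^{1/2}$ on the chosen slots, and zero elsewhere. Since $h\ge N_0^4$, we have $a\le1$.

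Each spike has $\int f^2=\log n$, so $I(f)\ge n\log n/(2M)$. There are at most $2n$ jumps, so $r_k(f)\le4n$, and only scales with $1/a<2^k\le\sqrt h$ contribute. Hence $R(f)\le Cn\log n$. We can therefore choose $n$ so that every such train has $N(f)\le N_0$ and $I(f)\ge c'N_0$, for a constant $c'>0$.

Let $\bar\rho$ be the likelihood ratio averaged over the choice of slots. Under $Q_0$, the likelihood ratios of distinct slots are independent with mean one. By (3), each has second moment $n$. Thus
$$E_{Q_0}\bar\rho^{\,2}=\left(1+\frac{n-1}{n^2}\right)^n\le e.$$
By the Cauchy–Schwarz inequality and (7), the average power over the trains is at most $(4e^{1-\gamma})^{1/2}<1/2$. So some train is not detected, and $I^*(\mathcal C(h,N_0))\ge c'N_0$.

If $c'N_0\ge2\gamma$, this bound is at least $\gamma+c'N_0/2$. Otherwise $\gamma>c'N_0/2$, and (11) gives at least $\gamma+cc'N_0/2$. This completes the proof of Theorem 7. ∎
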